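# A short proof of a corrected set-semidefinite representation of nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder and Povh stated that a quadratic program over an arbitrary set $K\subseteq\mathbb R^n$, with linear equations and binary variables, has the same value as a linear program over the dual of a set-semidefinite cone. Their only assumption was that $K$ and the equations confine the binary variables to $[0,1]$. This statement is false, as an erratum records, so it cannot be proved at full strength. We give a short proof of a corrected version. Assume in addition that $K$ is closed and that the binary coordinates vanish on the asymptotic directions of $K$ which solve the homogeneous equations. Then the two values agree if the program is infeasible or its quadratic part is nonnegative on these directions. Otherwise the conic value is $-\infty$. The proof applies one compactness argument twice and uses no rank-one decomposition, separation theorem or Carathéodory theorem. The original statement follows for compact sets, closed convex sets and sets defined by one quadratic inequality.

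**Keywords** Set-positivity · Copositive programming · Asymptotic cone · Mixed integer programming

## 1 Introduction

In [2], Burer represented mixed-binary quadratic programs over the nonnegative orthant as linear programs over the completely positive cone. The orthant was replaced by a closed convex cone in [3,7]. Eichfelder and Povh [8, Theorem 10] then stated the representation for an arbitrary set $K$. Dickinson, Eichfelder and Povh [6] found that this theorem is incorrect and gave a new version under additional assumptions. Examples 2 and 3 below show how it fails.

The contribution of this paper is a short proof of a corrected statement, Theorem 5. It requires a closed set $K$, the assumption of [8] on the binary variables, and the analogue of that assumption at infinity. Under these hypotheses it determines the conic value for every objective function. None of the three can be omitted. In Section 3 we recover the statement of [8], with only its original assumption, when $K$ is compact, closed and convex, or defined by one quadratic inequality.

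The usual proof, in [2,8] and in the geometric form of Kim, Kojima and Toh [10], writes a feasible matrix as a sum of rank-one matrices and examines the summands. For a cone defined as a dual cone, one must first show that such a sum exists. This takes the bipolar theorem, Carathéodory's theorem and a limit argument [8, Lemmas 2 and 4]. Once this is done, Theorem 5 can also be derived from the framework of [10], in particular from Theorem 3.2 there. Our simplification is to omit the decomposition altogether. We use only the definition of the dual cone and the extreme value theorem.

The ingredients have earlier sources. Lemma 1 is a variant of the penalty argument of Finsler [9] and Debreu [5]. Its closest relative is the certificate of Peña, Vera and Zuluaga [11] for nonnegativity on the intersection of a closed set with the zero set of a polynomial, which they use to obtain copositive reformulations. Imposing the constraints one after another is the hierarchy of copositivity of [1,10]. Conditions on asymptotic cones appear in [12].

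Recently Cifuentes, Dey and Xu [4] gave a longer, constructive proof of Burer's theorem on the dual side, with essentially the penalty terms used below. It covers a bounded polyhedron or a convex objective, and they show that a duality gap can occur otherwise. A perturbation by $\varepsilon I$ lets us avoid this restriction. We know [6] only from its abstract, so we make no detailed comparison with its assumptions, examples or proofs.

### 1.1 Notation

Let $\mathcal S^N$ be the space of real symmetric $N\times N$ matrices, with $\langle M,Y\rangle=\operatorname{trace}(MY)$. For $\Omega\subseteq\mathbb R^N$ put
$$C_\Omega:=\{M\in\mathcal S^N: z^\top Mz\ge0\ \text{ for all } z\in\Omega\},$$
$$C_\Omega^*:=\{Y\in\mathcal S^N:\langle M,Y\rangle\ge0\ \text{ for all } M\in C_\Omega\}.$$
By definition, $C^*_\Omega$ is a convex cone containing $zz^\top$ for every $z\in\Omega$. Cones of vectors need not be convex. We write $(\tau,x)$ for a column vector in $\mathbb R^{1+n}$, abbreviate $\{1\}\times K$ to $1\times K$, and set $\inf\emptyset=+\infty$.

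The *asymptotic cone* $K_\infty$ of a nonempty set $K\subseteq\mathbb R^n$ consists of all limits of sequences $\tau_kx^k$ with $x^k\in K$, $\tau_k>0$ and $\tau_k\to0$.

### 1.2 Technical preliminaries

For nonempty $K\subseteq\mathbb R^n$ consider the closed cone
$$H:=\operatorname{cl}\{\tau(1,x):\tau>0,\ x\in K\}.$$
Quadratic forms are homogeneous and continuous, so
$$C_{1\times K}=C_H. \tag{1}$$
If $\tau_k(1,x^k)\to(\tau,y)$ with $\tau>0$, then $x^k\to y/\tau$. Hence for closed $K$,
$$H=\{\tau(1,x):\tau>0,\ x\in K\}\ \cup\ (0\times K_\infty). \tag{2}$$

The next lemma is our only tool.

**Lemma 1** *Let $Z\subseteq\mathbb R^N$ be a closed cone, and let $Y\in C_Z^*$ and $G\in C_Z$ satisfy $\langle G,Y\rangle=0$. Then $Y\in C^*_{Z'}$, where $Z'$ is the closed cone $\{z\in Z: z^\top Gz=0\}$.*

*Proof* Let $M\in C_{Z'}$ and $\varepsilon>0$. The set
$$W:=\{z\in Z:\ \|z\|=1,\ z^\top(M+\varepsilon I)z\le0\}$$
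is compact and does not meet $Z'$, so $z^\top Gz>0$ on $W$. Hence, for large $t>0$, the form of $M+\varepsilon I+tG$ is nonnegative on $W$. At the other unit vectors of $Z$ it is a sum of two nonnegative terms. Thus $M+\varepsilon I+tG\in C_Z$, and
$$0\le\langle M+\varepsilon I+tG,\,Y\rangle=\langle M,Y\rangle+\varepsilon\operatorname{trace}(Y).$$
Let $\varepsilon\to0$. ∎

## 2 The corrected set-semidefinite reformulation

Fix $Q\in\mathcal S^n$, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $B\subseteq\{1,\dots,n\}$ and a nonempty set $K\subseteq\mathbb R^n$. The quadratic program is
$$\mathrm{OPT}_{QP}:=\inf\{x^\top Qx+2c^\top x:\ x\in K,\ Ax=b,\ x_j\in\{0,1\}\text{ for all }j\in B\}. \tag{QP}$$
With $\tilde Q:=\begin{pmatrix}0&c^\top\\ c&Q\end{pmatrix}$ and $b\circ b:=(b_1^2,\dots,b_m^2)^\top$, the conic program of [8] is
$$\begin{aligned}\mathrm{OPT}_C:=\inf\ &\langle\tilde Q,Y\rangle\\ \text{such that }\ &Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\in C^*_{1\times K},\\ &Ax=b,\quad \operatorname{Diag}(AXA^\top)=b\circ b,\\ &X_{jj}=x_j\ \text{ for all }j\in B.\end{aligned}\tag{QP$_C$}$$
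Let $F$ be the feasible set of (QP), and put
$$L:=\{x\in K:Ax=b\},\qquad D:=\{d\in K_\infty:Ad=0\}.$$
For $x\in F$, the matrix $(1,x)(1,x)^\top$ is feasible for (QP$_C$) and has the same objective value as $x$. Therefore
$$\mathrm{OPT}_C\le\mathrm{OPT}_{QP}. \tag{3}$$

**Assumption 1** Every $x\in L$ satisfies $0\le x_j\le1$ for all $j\in B$.

**Assumption 2** Every $d\in D$ satisfies $d_j=0$ for all $j\in B$.

Theorem 10 of [8] asserts equality in (3) under Assumption 1 alone. The argument there treats finite sums of multiples of the matrices $(1,x)(1,x)^\top$, $x\in K$, and then passes to the closure. However, taking the closure need not commute with imposing the linear constraints. Assumption 1 holds in all of the following counterexamples.

*Example 2* Let $K=(0,1]$, $A=0$, $b=0$ and $B=\{1\}$, with objective $x_1$. Then $\mathrm{OPT}_{QP}=1$. Since $(1,0)\in H$, the matrix $(1,0)(1,0)^\top$ is feasible for (QP$_C$) by (1), and its value is $0$. Here $D=\{0\}$, but $K$ is not closed.

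*Example 3* Take the closed set $K=([\tfrac12,1]\times\{0\})\cup(\mathbb R\times\{1\})$ and the equation $x_2=0$. Then $L=[\tfrac12,1]\times\{0\}$ and $D=\mathbb R\times\{0\}$. For $t\ge0$ the matrix
$$Y_t:=(1,\tfrac12,0)(1,\tfrac12,0)^\top+t\,(0,1,0)(0,1,0)^\top$$
lies in $C_H^*=C^*_{1\times K}$ and satisfies the constraints coming from $x_2=0$.

(a) Let $B=\emptyset$, with objective $-x_1^2$. Then $\mathrm{OPT}_{QP}=-1$. The value of $Y_t$ is $-\tfrac14-t$, so $\mathrm{OPT}_C=-\infty$. Both assumptions hold, but $Q\notin C_D$.

(b) Let $B=\{1\}$, with objective $x_1$. Then $\mathrm{OPT}_{QP}=1$, while $Y_{1/4}$ is feasible with value $\tfrac12$. Here $Q=0\in C_D$, but Assumption 2 fails.

We now show that these are the only ways in which the statement can fail. Define $E,G_1,G_2\in\mathcal S^{n+1}$ by their forms at $z=(\tau,x)$:
$$z^\top Ez=\tau^2,\qquad z^\top G_1z=\|Ax-\tau b\|^2,\qquad z^\top G_2z=\sum_{j\in B}x_j(\tau-x_j).$$
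For $\Omega\in\{L,F\}$ let
$$H_\Omega:=\{\tau(1,x):\tau>0,\ x\in\Omega\}\ \cup\ (0\times D).$$

**Lemma 4** *Let $K$ be closed and let $Y$ be feasible for (QP$_C$). Then $Y\in C^*_{H_L}$. If Assumptions 1 and 2 hold, then $Y\in C^*_{H_F}$.*

*Proof* The constraints give
$$\langle G_1,Y\rangle=\operatorname{trace}(AXA^\top)-2b^\top Ax+b^\top b=0,\qquad \langle G_2,Y\rangle=\sum_{j\in B}(x_j-X_{jj})=0.$$
By (1), $Y\in C_H^*$. The form of $G_1$ is nonnegative, and by (2) its zero set in $H$ is $H_L$. Lemma 1 gives $Y\in C^*_{H_L}$.

At $\tau(1,x)$ with $\tau>0$ and $x\in L$, the form of $G_2$ equals $\tau^2\sum_{j\in B}x_j(1-x_j)$. By Assumption 1 this is nonnegative, and it is zero exactly when $x\in F$. On $0\times D$ the form vanishes by Assumption 2. So $G_2\in C_{H_L}$, its zero set in $H_L$ is $H_F$, and Lemma 1 gives $Y\in C^*_{H_F}$. ∎

**Theorem 5** *Let $K$ be closed and let Assumptions 1 and 2 hold. If (QP) is infeasible, or if $d^\top Qd\ge0$ for all $d\in D$, then*
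$$\mathrm{OPT}_C=\mathrm{OPT}_{QP}.$$
*Otherwise $\mathrm{OPT}_C=-\infty$.*

*Proof* If $F=\emptyset$, then $-E\in C_{H_F}$. A feasible $Y$ would have $\langle -E,Y\rangle=-1$, contrary to Lemma 4. So both values are $+\infty$.

If $Q\in C_D$, then $\tilde Q-\gamma E\in C_{H_F}$ for every real $\gamma\le\mathrm{OPT}_{QP}$. By Lemma 4, every feasible $Y$ satisfies $\langle\tilde Q,Y\rangle\ge\gamma$. Together with (3), this gives equality.

Otherwise, choose $x\in F$ and $d\in D$ with $d^\top Qd<0$. For $t\ge0$, the matrix $(1,x)(1,x)^\top+t(0,d)(0,d)^\top$ is feasible by (1), (2) and Assumption 2. Its value tends to $-\infty$ as $t\to\infty$. ∎

In particular, under the hypotheses of Theorem 5, the reformulation is exact whenever (QP$_C$) is bounded below.

*Remark 6* Both assumptions are vacuous if $B=\emptyset$. If $K$ may be changed, the device of [8, Remark 7] enforces both at once: intersect $K$ with $\{x:0\le x_j\le1\text{ for all }j\in B\}$. This preserves closedness and does not change (QP).

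*Remark 7* Let $K$ be closed, let both assumptions hold, and let $Q\in C_D$ and $\gamma\le\mathrm{OPT}_{QP}$. The two uses of Lemma 1 amount to one certificate: for every $\varepsilon>0$ there are $s,t>0$ with
$$\tilde Q-\gamma E+\varepsilon I+sG_2+tG_1\in C_{1\times K}.$$
The term $\varepsilon I$ is needed even for the orthant. In the example $\inf\{x_1^2-x_2^2:x_1=x_2,\ x\ge0\}$ of [4], the form without this term takes the value $-2\delta+(t-1)\delta^2$ at $(0,1,1+\delta)\in H$. This is negative for small $\delta>0$.

## 3 Relations with earlier representation results

The following criterion gives the statement of [8] in its original form.

**Lemma 8** *Let $K$ be closed and let Assumption 1 hold. Suppose that for all $x\in L$ and $d\in D$, one of the half-lines $x+\mathbb R_+d$ and $x-\mathbb R_+d$ lies in $K$. Then $\mathrm{OPT}_C=\mathrm{OPT}_{QP}$ for all $Q$ and $c$.*

*Proof* If $L=\emptyset$, then $-E\in C_{H_L}$, so both problems are infeasible by the first part of Lemma 4.

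Otherwise take $x\in L$ and $d\in D$. The half-line lies in $L$, so Assumption 1 forces $d_j=0$ for $j\in B$. Thus Assumption 2 holds, and Theorem 5 gives equality unless there are $x\in F$ and $d\in D$ with $d^\top Qd<0$. In that case the half-line for this pair lies in $F$, and the objective is unbounded below on it. Both values are then $-\infty$. ∎

*Remark 9* A condition of the type used in [12] also suffices. Let $K$ be closed, let Assumption 1 hold, and suppose that $F\ne\emptyset$ and $D\subseteq F_\infty\cup(-F_\infty)$. For $d\in D$ write $\pm d=\lim\tau_kx^k$ with $x^k\in F$ and $\tau_k\to0$. Then $d_j=0$ for $j\in B$. If $\mathrm{OPT}_{QP}$ is finite, then also
$$d^\top Qd=\lim\tau_k^2\big((x^k)^\top Qx^k+2c^\top x^k\big)\ge0.$$
Theorem 5 and (3) now give $\mathrm{OPT}_C=\mathrm{OPT}_{QP}$.

### 3.1 Optimization over compact sets and closed convex sets

**Corollary 10** *Let $K$ be closed and let Assumption 1 hold. If $K$ is convex, or if $D=\{0\}$ (for instance, if $K$ is bounded), then $\mathrm{OPT}_C=\mathrm{OPT}_{QP}$.*

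*Proof* We check the hypothesis of Lemma 8. It is trivial if $D=\{0\}$. Let $K$ be convex, $x\in L$, $t\ge0$, and $d=\lim\tau_kx^k$ as in the definition of $K_\infty$. The points $(1-t\tau_k)x+t\tau_kx^k$ lie in $K$ for large $k$ and converge to $x+td$. Hence $x+td\in K$. ∎

If $K$ is a closed convex cone, then $H=\mathbb R_+\times K$, and we obtain the equality of optimal values in [3,7]. For $K=\mathbb R^n_+$, the cone $C_{1\times K}$ is the copositive cone by (1). Its dual is the completely positive cone, and we obtain the equality of optimal values in [2].

### 3.2 Optimization over a set with one quadratic constraint

Let $g(x):=x^\top Px+2p^\top x+p_0$ with $P\in\mathcal S^n$, $p\in\mathbb R^n$ and $p_0\in\mathbb R$.

**Corollary 11** *Let $K=\{x:g(x)\le0\}$ be nonempty and let Assumption 1 hold. Then $\mathrm{OPT}_C=\mathrm{OPT}_{QP}$.*

*Proof* Let $x\in L$ and $d=\lim\tau_kx^k\in D$ as above. Then $d^\top Pd=\lim\tau_k^2g(x^k)\le0$. Hence
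$$g(x+td)=g(x)+2t(Px+p)^\top d+t^2d^\top Pd\le0$$
whenever $t(Px+p)^\top d\le0$. This holds for all $t\ge0$ or for all $t\le0$, so Lemma 8 applies. ∎

For such $K$, the cone $C^*_{1\times K}$ consists of the positive semidefinite matrices $Y$ with $\left\langle\begin{pmatrix}p_0&p^\top\\ p&P\end{pmatrix},Y\right\rangle\le0$, by Sturm and Zhang [13, Theorem 1]; see also [8, Lemma 13]. So (QP$_C$) is a semidefinite program, and we recover [8, Corollary 14], which [6] confirms to be correct. None of our proofs uses this description of the cone.

## 4 Conclusions

The representation stated in [8] does not hold for arbitrary sets. For closed $K$ under Assumptions 1 and 2, the conic value is either exact or $-\infty$. For a feasible program, the sign of $Q$ on $D$ decides between the two cases of Theorem 5. The proof consists of two applications of Lemma 1, one for the equations and one for the binary constraints. When $K$ is not closed or an assumption fails, equality may still hold for particular data, and we do not characterize all such cases.

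## References

1. Arima, N., Kim, S., Kojima, M.: A quadratically constrained quadratic optimization model for completely positive cone programming. SIAM J. Optim. **23**, 2320–2340 (2013)
2. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
3. Burer, S.: Copositive programming. In: Anjos, M., Lasserre, J.B. (eds.) Handbook on Semidefinite, Conic and Polynomial Optimization. Springer (2012)
4. Cifuentes, D., Dey, S.S., Xu, J.: Sensitivity analysis for mixed binary quadratic programming. arXiv:2312.06714
5. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
6. Dickinson, P.J.C., Eichfelder, G., Povh, J.: Erratum to: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1387–1397 (2013)
7. Eichfelder, G., Povh, J.: On the set-semidefinite representation of non-convex quadratic programs with cone constraints. Croat. Oper. Res. Rev. **1**, 26–39 (2011)
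8. Eichfelder, G., Povh, J.: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1373–1386 (2013)
9. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. **9**, 188–192 (1937)
10. Kim, S., Kojima, M., Toh, K.-C.: A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179 (2019)
11. Peña, J., Vera, J.C., Zuluaga, L.F.: Positive polynomials on unbounded equality-constrained domains. Optimization Online, https://optimization-online.org/2011/05/3047/ (2011)
12. Peña, J., Vera, J.C., Zuluaga, L.F.: Completely positive reformulations for polynomial optimization. Math. Program. **151**, 405–431 (2015)
13. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
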